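\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Shared Linear Solves in Low-rank ADI Methods:\\
A Proof by One Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank alternating direction implicit (ADI) methods spend most of their time
on shifted linear systems. Zulfiqar, Huang, Song, and Gao showed that the
systems solved for two Lyapunov equations also serve a Sylvester equation and a
family of Riccati equations: every further large system can be replaced by an
explicit small one. This note gives a short proof of their theorem. A
telescoping sum yields one matrix, the same for all equations that share a
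Lyapunov solve, whose product with the small system is the large system. The
same identity shows that the small system is nonsingular. The accompanying
interpolation and pole-placement results are also proved. Finally, the change of
basis between the methods, whose invertibility was previously assumed, is shown
to be always invertible. No rank conditions are needed, and shifts may repeat.
\end{abstract}

\section{Problem Setting}
Consider a real state-space realization $(A,B,C,D,E)$ with
$A,E\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times m}$, and a second
real realization $(A_2,B_2,C_2,D_2,E_2)$. The symbol $^*$ denotes the conjugate
transpose, and $\mathbb{C}_-$ is the open left half-plane.

\begin{assumption}
Both $E$ and $E_2$ are nonsingular, and the spectra of $E^{-1}A$ and
$E_2^{-1}A_2$ lie in $\mathbb{C}_-$.
\end{assumption}

The equations of interest, each in an unknown $Y$, are
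\begin{align}
AYE^\top+EYA^\top+BB^\top&=0,\label{lyap}\\
AYE_2+EYA_2+BC_2&=0,\label{sylv}\\
(A-BF)YE^\top+EY(A-BF)^*+BNN^*B^\top-EYGYE^\top&=0.\label{ricc}
\end{align}
In \eqref{sylv}, $C_2$ has $m$ rows. In \eqref{ricc},
$F\in\mathbb{C}^{m\times n}$ is arbitrary, $N\in\mathbb{C}^{m\times m}$ is
invertible, and $G\in\mathbb{C}^{n\times n}$ is Hermitian, possibly indefinite.
The \emph{dual} of \eqref{lyap} or \eqref{ricc} is obtained by replacing
$(A,B,C,D,E)$ with $(A_2^\top,C_2^\top,B_2^\top,D_2^\top,E_2^\top)$.

Table~\ref{tab} lists the instances of \eqref{ricc} treated by Zulfiqar, Huang,
Song, and Gao \cite{uadi}. As in their work, $D$ is invertible in the second row
and $K$ is positive definite in the last three. In the last row,
$H=B^\top Q+D^\top C$, where $Q$ solves the dual of \eqref{lyap} or is any fixed
approximation of that solution. For the dual of this row, $Q$ is taken from
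\eqref{lyap} itself.

\begin{table}[ht]
\centering\small
\caption{Instances of Equation \eqref{ricc}}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|}\hline
Equation & $K$ & $F$ & $N$ & $G$\\\hline
Standard Riccati & -- & $0$ & $I$ & $C^\top C$\\
Minimum phase & -- & $D^{-1}C$ & $D^{-1}$ & $0$\\
$\mathcal{H}_\infty$ & -- & $0$ & $I$ & $(1-\gamma^{-2})C^\top C$\\
Positive real & $D+D^\top$ & $K^{-1}C$ & $K^{-1/2}$ & $-C^\top K^{-1}C$\\
Bounded real & $I-DD^\top$ & $-D^\top K^{-1}C$ & $(I+D^\top K^{-1}D)^{1/2}$
 & $-C^\top K^{-1}C$\\
Spectral factor & $D^\top D$ & $K^{-1}H$ & $K^{-1/2}$ & $-H^*K^{-1}H$\\\hline
\end{tabular}
\end{table}

These six equations, equation \eqref{lyap}, their duals, and \eqref{sylv} make
up fifteen of the seventeen equations in \cite{uadi}. The other two are
\eqref{lyap} and its dual with an indefinite weight in the constant term. Their
ADI iterations use the Lyapunov solves unchanged, so nothing has to be
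extracted for them.

The main theorem of \cite{uadi} is stated there in three parts (Theorems 3.4,
3.7, and 3.9). It says that the ADI factors for all these equations equal the
Lyapunov ADI factors times block triangular matrices, which are computed from
explicit small systems. It is restated below as Theorem~\ref{main}. Its entire
proof is Appendices B and C, which use only the definitions of the algorithms.

\section{Literature Review}
This section recalls the algorithms and the existing arguments. Small matrices
are partitioned into $m\times m$ blocks, and $L_i=[-I\ \cdots\ {-I}]$ has $i$
blocks. A matrix with no blocks is empty, and products through it are zero.

\subsection{The ADI Method for Lyapunov Equations (CF-ADI)}
Given shifts $\alpha_i\in\mathbb{C}_-$, put
$\rho_i=\alpha_i+\overline{\alpha}_i$. The Cholesky factor ADI method
\cite{liwhite,bks} for \eqref{lyap} is
\begin{equation}\label{cfadi}
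R_0=B,\qquad (A+\alpha_iE)v_i=R_{i-1},\qquad R_i=R_{i-1}-\rho_iEv_i .
\end{equation}
Write $V_i=[v_1\ \cdots\ v_i]$. Wolf and Panzer \cite{wolf} associated a reduced
model with this iteration. In the scaling of \cite{uadi}, its matrices are
\begin{equation}\label{rom}
\hat A_i=\begin{bmatrix}
\overline{\alpha}_1I&&&\\
\rho_2I&\overline{\alpha}_2I&&\\
\vdots&\ddots&\ddots&\\
\rho_iI&\cdots&\rho_iI&\overline{\alpha}_iI
\end{bmatrix},\qquad
\hat B_i=\begin{bmatrix}\rho_1I\\ \rho_2I\\ \vdots\\ \rho_iI\end{bmatrix},\qquad
S_i=\hat A_i+\hat B_iL_i .
\end{equation}
Here \eqref{rom} serves only as a definition. By inspection, $S_i$ is block
upper triangular with diagonal blocks $-\alpha_1I,\dots,-\alpha_iI$.

\subsection{The ADI Methods for Sylvester and Riccati Equations (FADI and RADI)}
Take complex shifts with $\alpha_i+\beta_i\neq0$. Starting from $r_0=BN$,
consider the iteration
\begin{equation}\label{iter}
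M_ix_i=r_{i-1},\qquad
p_i=-(\alpha_i+\beta_i)(I+x_i^*Gx_i)^{-1},\qquad
r_i=r_{i-1}+Ex_ip_i,
\end{equation}
where $X_i=[x_1\ \cdots\ x_i]$, $P_i=\operatorname{blkdiag}(p_1,\dots,p_i)$, and
\begin{equation}\label{M}
M_i=(A+\alpha_iE)-BF-EX_{i-1}P_{i-1}X_{i-1}^*G .
\end{equation}
Summing the updates gives
\begin{equation}\label{r}
r_i=BN-EX_iP_iL_i^\top .
\end{equation}
The iteration is \emph{well defined} if $M_i$ and $I+x_i^*Gx_i$ are invertible
at every step considered. It contains both of the methods needed here.
\begin{enumerate}
\item With $\beta_i=\overline{\alpha}_i$, it is RADI \cite{radi} for
\eqref{ricc}. The approximate solution is $X_iP_iX_i^*$.
\item With $F=0$, $N=I$, and $G=0$, it produces the left factor of the factored
ADI method (FADI) \cite{blt,bk} for \eqref{sylv}. The right factor $X_i'$ comes
from the \emph{dual run}, which uses the data $(A_2^\top,C_2^\top,E_2^\top)$ and
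the shifts $(\overline{\beta}_i,\overline{\alpha}_i)$ in place of $(A,B,E)$ and
$(\alpha_i,\beta_i)$. The approximate solution is $X_iP_i(X_i')^*$.
\end{enumerate}
Treating the two methods as one recursion is not new; a nonsymmetric recursion
containing both is given in \cite{nradi}.

\subsection{Existing Proofs}
That Riccati ADI approximations can be computed from solves with
$A+\alpha_iE$ alone was known before \cite{uadi}. The method of Lin and
Simoncini \cite{lin} does this, and it is equivalent to RADI by
\cite[Theorem 2]{radi}. Bertram and Fa{\ss}bender \cite{bf1,bf2} characterize
the approximation through a rational Arnoldi decomposition with a basis of full
rank, a small Lyapunov equation, and an oblique projection. These results
concern the approximate solution. The theorem of \cite{uadi} recovers the
individual blocks $x_i$, and so retains the block diagonal core $P_i$.

The proof in \cite{uadi} splits the small unknown into two parts and eliminates
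one. It then expands the large product and cancels terms using Sylvester
identities quoted from the projection theory of CF-ADI. This is done once for
FADI and once for RADI (Appendices D and G there), and the remaining cases are
left to analogy. Nonsingularity of the small Riccati systems is asserted without
proof. The later extension to general-form Riccati equations
\cite[Theorem 3.2]{gradi} takes unique solvability of its small equation as a
hypothesis.

The proof below needs no splitting of the unknown, no projection theory, and no
separate cases, and it proves solvability along the way.

\section{Main Work}
The results follow the order of \cite{uadi}: interpolation, extraction, and
change of basis. The main theorem is in Section~\ref{sec:main} and does not
depend on Section~\ref{sec:int}.

\subsection{FADI and RADI as Interpolation Algorithms}\label{sec:int}
Fix $i$ and omit it from $X_i$, $P_i$, $L_i$, and $r_i$. Put
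\[
\hat G=X^*GX,\qquad \Gamma=L^\top L+\hat G .
\]
The matrix $\Gamma$ is Hermitian, with blocks $\Gamma_{jl}=I+x_j^*Gx_l$. Let
$\Gamma_+$ be its strictly upper block triangular part. With
$\Lambda_\alpha=\operatorname{blkdiag}(\alpha_1I,\dots,\alpha_iI)$ and
$\Lambda_\beta$ defined likewise, set
\begin{align*}
S_x&=P\Gamma_+-\Lambda_\alpha,&\hat B_x&=PL^\top,&\hat A_x&=S_x-\hat B_xL,\\
S_y&=P^*\Gamma_+-\Lambda_\beta^*,&\hat B_y&=P^*L^\top,&\hat A_y&=S_y-\hat B_yL .
\end{align*}
For RADI the two rows coincide. For FADI the second row is the first row of the
dual run.

\begin{theorem}\label{interp}
If \eqref{iter} is well defined, then:
\begin{enumerate}
\item $(A-BF)X-EXS_x+BNL=0$ and $(A-BF)X-EX\hat A_x+rL=0$.
\item $S_y^*P^{-1}+P^{-1}S_x=L^\top L+\hat G$.
\item $\hat A_x-P\hat G=-PS_y^*P^{-1}$ and $\hat A_y^*-\hat GP=-P^{-1}S_xP$.
These matrices have the eigenvalues $\beta_1,\dots,\beta_i$ and
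$\alpha_1,\dots,\alpha_i$, respectively.
\item $\hat A_xP+P\hat A_y^*+\hat B_x\hat B_y^*-P\hat GP=0$.
\item For each $j\le i$ such that the inverses exist,
\[
(A-BF+\alpha_jE)^{-1}BN=X(\hat A_x+\alpha_jI)^{-1}\hat B_x .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

Block row $j$ of $\hat A_x$ has the entries $-p_j$ left of the diagonal,
$-\alpha_jI-p_j$ on it, and $p_jx_j^*Gx_l$ right of it. It is therefore the
reduced matrix that \cite{uadi} builds recursively. For RADI with
$\alpha_j\in\mathbb{C}_-$, the seven statements of \cite[Theorem 3.3]{uadi} are
now recovered as follows. Statements 1 and 2 are the last diagonal block of item
2 and item 2 itself. Statements 3--5 are items 3 and 4, statement 6 is
\eqref{r}, and statement 7 is item 1. For FADI one obtains
\cite[Proposition 3.2]{uadi}, and the case $i=1$ gives Proposition 3.1 there.
Nonsymmetric versions of items 1--4 appear in \cite{nradi}.

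\begin{remark}
If $[EX\ \ r]$ has full column rank, choose $W$ with $W^*EX=I$ and $W^*r=0$.
Item 1 and \eqref{r} give $W^*(A-BF)X=\hat A_x$ and $W^*BN=\hat B_x$. The
reduced model is then a Petrov--Galerkin projection.
\end{remark}

\subsection{Sharing the Linear Solves}\label{sec:main}
The proof of the main theorem rests on the matrix
\[
U_i=\begin{bmatrix}Ev_1&\cdots&Ev_{i-1}&\rho_i^{-1}R_{i-1}\end{bmatrix}.
\]
This is $EV_i$ with its last block replaced by a scaled residual factor. The
replacement makes the following relations exact, with no remainder term.

\begin{proposition}\label{key}
For $\alpha_1,\dots,\alpha_i\in\mathbb{C}_-$,
\[
U_i\hat B_i=B\qquad\text{and}\qquad
U_i(\hat A_i+\alpha_iI)=(A+\alpha_iE)V_i .
\]
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

Starting from the empty matrix $T_0$, define the small systems by
\begin{align}
\hat M_i&=(\hat A_i+\alpha_iI)-\hat B_iFV_i
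 -\underline{T}_{i-1}P_{i-1}X_{i-1}^*GV_i,\label{Mhat}\\
\hat r_{i-1}&=\hat B_iN-\underline{T}_{i-1}P_{i-1}L_{i-1}^\top,\label{rhat}\\
\hat M_it_i&=\hat r_{i-1},\qquad
T_i=\begin{bmatrix}\underline{T}_{i-1}&t_i\end{bmatrix},\qquad
\text{where}\quad
\underline{T}_{i-1}=\begin{bmatrix}T_{i-1}\\0\end{bmatrix}.\label{small}
\end{align}
The matrices $\hat M_i$ and $T_i$ have order $im$. Multiplication by $U_i$ turns
each term of \eqref{Mhat} and \eqref{rhat} into the matching term of $M_iV_i$
and $r_{i-1}$. This gives the main theorem.

\begin{theorem}[Shared linear solves]\label{main}
Let \eqref{cfadi} and \eqref{iter} use the same shifts
$\alpha_1,\dots,\alpha_k\in\mathbb{C}_-$, and let \eqref{iter} be well defined.
Then, for $i=1,\dots,k$, the matrix $\hat M_i$ is invertible and
\[
x_i=V_it_i,\qquad X_i=V_iT_i .
\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

In the notation of \cite{uadi}, the matrices $V_i$, $\hat A_i$, and $\hat B_i$
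are $V_{\mathrm{lyap}}^{(i)}$, $\hat A_{1,i}^{\mathrm{lyap}}$, and
$\hat B_{1,i}^{\mathrm{lyap}}$. The small Sylvester equations there have
coefficients $s=-\alpha_iI$ and $l=-I$, so they are the linear systems
\eqref{small}. The three parts of the original theorem are the following cases.
\begin{enumerate}
\item FADI and its dual run give \cite[Theorem 3.4]{uadi}.
\item RADI with the first row of Table~\ref{tab} gives \cite[Theorem 3.7]{uadi}.
\item The other five rows, and the duals of all six, give the eleven
extractions of \cite[Theorem 3.9]{uadi}. The duals use the shifts of the dual
Lyapunov solve.
\end{enumerate}

\begin{remark}
A few misprints in \cite{uadi} are corrected in this identification. The
explicit formula for $t_{v,\mathrm{sylv}}^{(i)}$ has
$\hat A_{1,i-1}^{\mathrm{lyap}}+\overline{\alpha}_iI$ where its defining
Sylvester equation gives $\hat A_{1,i-1}^{\mathrm{lyap}}+\alpha_iI$. The small
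$\mathcal{H}_\infty$ equations have $\gamma^2$ for $\gamma^{-2}$. Some symbols
and transposes in the dual small equations must be read as duality dictates.
\end{remark}

\subsection{Pole Placement in the CF-ADI Basis}
To rewrite the reduced models in the basis $V_i$, \cite{uadi} needs $T_i$ to be
invertible. Proposition 3.5 there gives a sufficient condition, and Theorem 3.8
there assumes invertibility. In fact no condition is needed.

The index $i$ is again omitted. For RADI, put $(V',S',T')=(V,S,T)$. For FADI,
let $(V',S',T')$ be the corresponding matrices of the dual run.

\begin{theorem}\label{basis}
In the setting of Theorem~\ref{main}, let also
$\beta_1,\dots,\beta_k\in\mathbb{C}_-$. Then:
\begin{enumerate}
\item $ST=TS_x$ and $LT=NL-FX$.
\item $T$ is invertible.
\item For FADI, and for RADI with $F=0$ and $N=I$, the approximate solution is
$V\tilde P(V')^*$, where $\tilde P=TP(T')^*$ satisfies
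\[
(S')^*\tilde P^{-1}+\tilde P^{-1}S=L^\top L+V^*GV .
\]
Items 3 and 4 of Theorem~\ref{interp} remain true when $(X,P,S_x,S_y)$ is
replaced by $(V,\tilde P,S,S')$, both in the statements and in the definitions
of the hatted matrices.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

This recovers Proposition 3.6 and Theorem 3.8 of \cite{uadi} without the
invertibility hypothesis. (In item 3 of the latter, a factor $\tilde P$ is
missing after $\hat C_1^*\hat C_1$.)

\section{Illustrative Example}
The following case can be checked by hand. Take $A=-1$, $E=B=N=G=1$, $F=0$, and
RADI with $\alpha_1=-2$ and $\alpha_2=-3$. CF-ADI gives
\[
V_2=\begin{bmatrix}-\tfrac13&\tfrac1{12}\end{bmatrix},\qquad
U_2=\begin{bmatrix}-\tfrac13&\tfrac1{18}\end{bmatrix}.
\]
RADI gives $x_1=-\tfrac13$, $p_1=\tfrac{18}5$, $r_1=-\tfrac15$,
$M_2=-\tfrac{22}5$, and $x_2=\tfrac1{22}$. The small quantities are
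\[
\hat M_2=\begin{bmatrix}-\tfrac{27}5&\tfrac1{10}\\[2pt]-6&-6\end{bmatrix},\qquad
\hat r_1=\begin{bmatrix}-\tfrac25\\[2pt]-6\end{bmatrix},\qquad
T_2=\begin{bmatrix}1&\tfrac1{11}\\[2pt]0&\tfrac{10}{11}\end{bmatrix}.
\]
One finds $U_2\hat M_2=[\tfrac{22}{15}\ \ {-\tfrac{11}{30}}]=M_2V_2$,
$U_2\hat r_1=r_1$, and $V_2T_2=X_2$. Both $\hat M_2$ and $T_2$ are invertible,
although the columns of $V_2$ are linearly dependent.

\section{Conclusion}
The solves of CF-ADI can be shared because every large system in FADI and RADI,
restricted to the columns of $V_i$, is $U_i$ times a small system. This one fact
proves all the extraction formulas of \cite{uadi} and shows that the small
systems are nonsingular whenever the original iteration is well defined. With
shifts in the left half-plane, the resulting change of basis is always
invertible. All statements concern exact arithmetic and the complex form of the
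algorithms, in which the theorems of \cite{uadi} are stated.

\section*{Appendix A}
\emph{Proof of Theorem~\ref{interp}.}
\begin{enumerate}
\item Block column $j$ of $(A-BF)X-EXS_x+BNL$ is
\[
(A-BF+\alpha_jE)x_j-\sum_{l<j}Ex_lp_l(I+x_l^*Gx_j)-BN=M_jx_j-r_{j-1}=0 .
\]
The second identity follows by substituting $BN=r+EX\hat B_x$ from \eqref{r}.
\item By the definition of $p_j$, the block diagonal part of $\Gamma$ is
$-(\Lambda_\alpha+\Lambda_\beta)P^{-1}$. Hence
\[
S_y^*P^{-1}+P^{-1}S_x
=\Gamma_+^*-(\Lambda_\alpha+\Lambda_\beta)P^{-1}+\Gamma_+=\Gamma .
\]
\item The left-hand sides are $S_x-P\Gamma$ and $S_y^*-\Gamma P$, so both
identities follow from item 2. The eigenvalues are read from the diagonals of
the triangular matrices $S_y^*$ and $S_x$.
\item The left-hand side is $S_xP+PS_y^*-P\Gamma P$, which vanishes by item 2.
\item This is the usual passage from a Sylvester equation to interpolation
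\cite{gvv}. The first $j$ block columns of $S_x+\alpha_jI$ vanish outside the
first $j-1$ block rows. So there is a matrix $Z$ with $m$ independent columns
and $S_xZ=-\alpha_jZ$. The definition of $\hat A_x$ and item 1 give
\[
(\hat A_x+\alpha_jI)Z=-\hat B_xLZ,\qquad (A-BF+\alpha_jE)XZ=-BNLZ .
\]
The first left-hand side has rank $m$, so $LZ$ is invertible. Both sides of the
claimed identity therefore equal $-XZ(LZ)^{-1}$.\hfill$\square$
\end{enumerate}

\section*{Appendix B}
\emph{Proof of Proposition~\ref{key}.}
Let $u_1,\dots,u_i$ be the blocks of $U_i$. Then $\rho_lu_l=R_{l-1}-R_l$ for
$l<i$, and $\rho_iu_i=R_{i-1}$. Telescoping gives
\[
\sum_{l=j+1}^{i}\rho_lu_l=R_j\qquad(0\le j<i).
\]
The case $j=0$ is $U_i\hat B_i=B$. By \eqref{cfadi},
$Av_j=\overline{\alpha}_jEv_j+R_j$. Thus, for $1\le j<i$, block column $j$ of
$U_i(\hat A_i+\alpha_iI)$ is
\[
(\overline{\alpha}_j+\alpha_i)Ev_j+R_j=(A+\alpha_iE)v_j .
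\]
The last block column is $\rho_iu_i=R_{i-1}=(A+\alpha_iE)v_i$.\hfill$\square$

\section*{Appendix C}
\emph{Proof of Theorem~\ref{main}.}
Suppose inductively that $X_{i-1}=V_{i-1}T_{i-1}$, which is vacuous for $i=1$.
Then $U_i\underline{T}_{i-1}=EV_{i-1}T_{i-1}=EX_{i-1}$. Multiply \eqref{Mhat}
and \eqref{rhat} by $U_i$, apply Proposition~\ref{key}, and compare with
\eqref{M} and \eqref{r}:
\[
U_i\hat M_i=M_iV_i,\qquad U_i\hat r_{i-1}=r_{i-1}.
\]
If $\hat M_iz=0$, then $M_iV_iz=0$ and so $V_iz=0$. Now \eqref{Mhat} gives
$(\hat A_i+\alpha_iI)z=0$. This matrix is triangular with diagonal entries
$\overline{\alpha}_j+\alpha_i\in\mathbb{C}_-$, so $z=0$. Thus $\hat M_i$ is
invertible, and
\[
M_iV_it_i=U_i\hat M_it_i=U_i\hat r_{i-1}=r_{i-1}=M_ix_i .
\]
Hence $V_it_i=x_i$ and $V_iT_i=[X_{i-1}\ \ x_i]=X_i$.\hfill$\square$

\section*{Appendix D}
\emph{Proof of Theorem~\ref{basis}.}
\begin{enumerate}
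\item Let $j\le i$. Substituting $\hat A_j=S_j-\hat B_jL_j$ and $V_jt_j=x_j$
into $\hat M_jt_j=\hat r_{j-1}$ gives
\[
(S_j+\alpha_jI)t_j-\underline{T}_{j-1}P_{j-1}(X_{j-1}^*Gx_j-L_{j-1}^\top)
=\hat B_j(L_jt_j+N+Fx_j).
\]
The last block row on the left is zero, while the last block of $\hat B_j$ is
$\rho_jI$ with $\rho_j\ne0$. So $L_jt_j+N+Fx_j=0$, and the whole left-hand side
vanishes too. The first of these expressions is block column $j$ of $LT-NL+FX$.
The second, padded with zeros, is block column $j$ of $ST-TS_x$.
\item The argument is the eigenvector test of Hautus \cite{hautus}. By item 1,
$\ker T$ is invariant under $S_x$. If it is nonzero, it contains a vector
$z\neq0$ with $S_xz=-\alpha_jz$ for some $j$. Then $Xz=VTz=0$ and
$NLz=LTz+FXz=0$, so $\Gamma z=0$. Consequently $-\alpha_j$ is an eigenvalue of
$S_x-P\Gamma=\hat A_x-P\hat G$. By Theorem~\ref{interp}(3), $-\alpha_j=\beta_l$
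for some $l$. This is impossible for shifts in $\mathbb{C}_-$.
\item Items 1 and 2 give $S_x=T^{-1}ST$, $S_y=(T')^{-1}S'T'$, and $LT=LT'=L$.
Multiply Theorem~\ref{interp}(2) by $((T')^*)^{-1}$ on the left and by $T^{-1}$
on the right. Since $G=0$ or $T'=T$, the result is the stated equation for
$\tilde P^{-1}$. Steps 3 and 4 of Appendix A use only that equation and the
diagonals of the two triangular matrices, so they apply unchanged. The formula
for the approximate solution follows from Theorem~\ref{main}.\hfill$\square$
\end{enumerate}

\end{document}
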